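# Tight complexity bounds for a bilevel optimistic scheduling problem on parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader selects $n$ out of $N$ jobs to minimize the weighted number of tardy jobs. An optimistic follower schedules them on $m$ uniform machines with two speeds to minimize the total completion time. This problem is known to be strongly NP-hard, and pseudo-polynomial for fixed $m$. Let $p$ and $w$ be the largest processing time and the largest weight. We solve the problem in $N^{O(1)}\binom{m+p}{m}^{O(1)}$ time, which is polynomial for bounded $p$ on any number of machines. For fixed $m$ we obtain $N^{O(1)}p^{m-1}\min(p,w)$ time. Reductions from Subset Sum match both bounds: the first up to the constant in the exponent, and the second with the exact exponent of $p$. We also prove that the problem is NP-hard on a single machine, XNLP-complete with parameter $m$ on unary data, and W[1]-hard with parameter $p$. The follower's problem alone is fixed-parameter tractable in $p$.

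## 1. Introduction

In bilevel scheduling, the decisions that make up a schedule are divided between two agents. The leader commits first, and the follower then optimizes a criterion of its own. When the follower has several optimal answers, a tie-breaking rule is needed. The optimistic ($OPT$) rule breaks ties in favor of the leader, and the pessimistic ($PES$) rule breaks them against the leader.

Few such problems have been analyzed. Karlof and Wang (1996) gave a branch-and-bound algorithm for a bilevel flow shop. Kis and Kovács (2012) proved hardness results for leaders who accept jobs or assign them to machines. T'kindt et al. (2024) treated adversarial leaders on one machine. Schau et al. (2026a) introduced the problem studied here, and Schau et al. (2026b) designed heuristics for it.

Sharper results exist for single-level problems. With $P=\sum_jp_j$, Bringmann et al. (2026a) showed that, under the Strong Exponential Time Hypothesis (SETH), the best exponent of $P$ is $m-1$ for $Pm||\sum U_j$ and $m$ for $Pm||\sum w_jU_j$. Klein et al. (2023) and Bringmann et al. (2026b) accelerated dynamic programs for tardy jobs by bounding the differences between machine loads. Heeger and Hermelin (2024) proved that $1||\sum w_jU_j$ is W[1]-hard in the number of distinct processing times. These results do not carry over directly, because here the follower imposes the order of the jobs, and tardy jobs delay the others.

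We consider the problem $Q|V_i\in\{V_0,V_1\},OPT\text{-}n|\sum C_j^F,\sum w_jU_j^L$. The main theorem of Schau et al. (2026a, Theorem 2.5) states that it is strongly NP-hard, and NP-hard in the ordinary sense for fixed $m$. Their algorithm takes $O(2^mP^mNn^2\log n)$ time. Their reductions use at least two machines and leave no choice to the leader. We know of no later improvement.

With $p=\max_jp_j$ and $w=\max_jw_j$, our contributions are as follows.

1. The problem is solvable in $O\big(N^4\log N\binom{m+32p}{m}\big)$ time, and in $O(N^5\log N\,p^{m-1}w)$ time for fixed $m$. The algorithm extends to any number of speeds (Theorem 2.2).
2. With parameter $m$ and unary data, it is XNLP-complete, hence W[$t$]-hard for every $t$ (Theorem 4.1).
3. It is NP-hard for $m=1$. For fixed $m$ and $w\le p^\alpha$, where $0\le\alpha\le1$, improving the exponent $m-1+\alpha$ would solve Subset Sum in time strongly sublinear in the target (Theorem 4.3).
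4. With parameter $p$ it is W[1]-hard (Theorem 4.5), whereas the follower's problem is fixed-parameter tractable (Theorem 4.2).
5. Replacing $\binom{m+p}{m}^{O(1)}$ by $\binom{m+p}{m}^{o(1)}$, at any relative growth rate of $m$ and $p$, would solve Subset Sum in subexponential time (Theorem 4.6).

The consequence in item 3 would contradict SETH (Abboud et al., 2022), and the one in item 5 would contradict the Exponential Time Hypothesis. Both hypotheses have recently been challenged; see the discussion in Jansen (2026). We therefore state these results as unconditional reductions, and no proof below uses either hypothesis.

Section 2 gives the structural properties and the algorithm. Section 3 shows how instances can simulate simple nondeterministic programs. Section 4 derives the complexity results, and Section 5 concludes.

## 2. Properties and dynamic programming

Job $J_j$ has a positive integer processing time, or *length*, $p_j$, a positive integer weight $w_j$, and an integer due date $d_j\ge0$. Machine $i$ has a positive integer speed $V_i$, and there are $s$ distinct speeds. We seek $n$ jobs, and a schedule minimizing $\sum C_j$ for these jobs, such that $\sum w_jU_j$ is as small as possible.

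We call this problem (B). Its case $n=N$ is the follower's problem $Q||Lex(\sum C_j,\sum w_jU_j)$, called (F). Hardness statements refer to the decision versions, and $|I|$ is the encoding length of an instance. Only the $n$ fastest machines are needed, so the algorithms assume $m\le n$. Their running times count arithmetic operations.

### 2.1. Block structure

We recall the description of the follower's optimal schedules (Conway et al., 1967; Schau et al., 2026a, Section 2.1). The $\ell$th position from the end of machine $i$ has *coefficient* $\ell/V_i$. Let $E$ be the set of positions whose coefficient is at most the $n$th smallest one, counted with multiplicity. Positions of $E$ with equal coefficients form a *block*. The blocks $\mathcal B_1,\mathcal B_2,\dots$ are numbered by decreasing coefficient.

A schedule of $n$ jobs minimizes $\sum C_j$ if and only if:

- it has no idle time;
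- it occupies $E$ except for $|E|-n$ positions of $\mathcal B_1$;
- no job is longer than a job of a later block.

A *prefix* consists of some initial blocks and a subset of the next one. Let $G_1,\dots,G_{g_{\max}}$ be the classes of jobs of equal length, by increasing length. A feasible solution of (B) is then a chain of prefixes
$$S_0\subseteq S_1\subseteq\dots\subseteq S_{g_{\max}}=E,\qquad |S_0|=|E|-n,$$
in which $S_0$ is left empty and $S_g\setminus S_{g-1}$ is filled with distinct jobs of $G_g$. A *partial solution* is a chain of this kind that stops at some $S_g$. Its *load* $L_i$ is the total length of its jobs on machine $i$.

### 2.2. Properties of the loads

**Lemma 2.1.** *Let $V=\max_iV_i$. For every partial solution there is a $\kappa\in\{0,\dots,n+1\}$ such that*
$$-p\le L_i-\lfloor\kappa pV_i/V\rfloor\le2p\qquad\text{for all }i.$$

*Proof.* For $h=1,\dots,p$, let $E_h$ be the set of positions of $S_g$ that hold a job of length at least $h$. If $E_h$ is empty, put $\tau_h=0$. Otherwise let $\omega\le\omega'$ be its extreme coefficients and put $\tau_h=\omega'-\omega$.

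Being a difference of two prefixes, $E_h$ contains every position whose coefficient lies strictly between $\omega$ and $\omega'$. Its number of positions on machine $i$ therefore lies between the numbers of integers in $(\omega V_i,\omega'V_i)$ and in $[\omega V_i,\omega'V_i]$. So this number differs from $\tau_hV_i$ by at most $1$.

Summing over $h$ gives $|L_i-\tau V_i|\le p$, where $\tau=\sum_h\tau_h$. For a fastest machine this yields $\tau V\le(n+1)p$. Take $\kappa=\lfloor\tau V/p\rfloor$. Then $0\le\tau V_i-\kappa pV_i/V<p$, and the claim follows by integrality. ∎

### 2.3. Dynamic programming

Like Schau et al. (2026a), we add the classes one at a time. Give machine $i$ the *flag* $1$ if $S_g$ contains its position in the first block not included in $S_g$, and the flag $0$ otherwise. A prefix is determined by its size and its flags.

The *state* of a partial solution consists of $g$, $|S_g|$ and the multiset of the $m$ triples (speed, load, flag). Partial solutions with equal states have the same continuations at the same costs, up to renaming machines of equal speed. We keep a cheapest one for each state.

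A transition chooses the number $\ell\le|G_{g+1}|$ of new jobs and, for each distinct triple, how many of its machines receive the new flag $1$. Choices that do not describe a prefix containing $S_g$ are discarded. The initial states are enumerated in the same way.

The completion times of the $\ell$ new positions are now known. Add $|G_{g+1}|-\ell$ fictitious positions with completion time $-\infty$ for the rejected jobs. A cheapest assignment is found in $O(N\log N)$ time by the greedy rule for equal-length jobs (Dessouky et al., 1990; Schau et al., 2026a, Theorem 2.2). This rule scans the positions from latest to earliest and gives each the heaviest unassigned job that would be on time there, if any. The remaining jobs fill the remaining positions.

**Theorem 2.2.** *Problem (B) is solvable in $O\big(N^4\log N\binom{m+16sp}{m}\big)$ time. For fixed $m$, it is also solvable in $O(N^5\log N\,p^{m-1}w)$ time.*

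*Proof.* By Lemma 2.1, a state together with a transition is described by:

- the pair $(g,\ell)$, which takes at most $2N$ values;
- the numbers $|S_g|$ and $\kappa$, which take $O(N)$ values each;
- a multiset of $m$ quadruples (speed, load deviation, old flag, new flag).

There are $4s(3p+1)\le16sp$ possible quadruples, hence at most $\binom{m+16sp}{m}$ multisets. Each transition takes $O(N\log N)$ time. Equal states are merged by radix sort within the same total bound.

For the second bound, keep the machines labeled. Among the partial solutions that agree on $g$, $S_g$, the cost and $L_2,\dots,L_m$, keep one with the smallest $L_1$. It admits every continuation of the others at no greater cost. By Lemma 2.1, at most $(n+1)2^m(nw+1)(n+2)(4p)^{m-1}$ partial solutions remain for each $g$. Each has at most $2^m(|G_{g+1}|+1)$ transitions. ∎

**Remark.** For two speeds, Bernoulli's inequality gives $\binom{m+32p}{m}\le\binom{m+p}{m}^{32}\le(m+1)^{32p}$. Thus (B) is polynomial for bounded $p$, whatever $m$ is. For fixed $m$, the first bound is $O(N^4p^m\log N)$. This saves a factor of order $N^{m-1}$ over the earlier bound when $P=\Theta(Np)$ and $n=\Theta(N)$.

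## 3. Modeling programs by instances

All machines in this section have speed $1$, which is a special case of the two-speed model. The *latest start* of a job is $d_j-p_j$.

### 3.1. Free selection

A *free instance* has *regular* jobs, which must be selected, and *fillers*, any subset of which may be selected. The selected jobs are listed by nondecreasing length, with ties in any order. The list is cut from its beginning into blocks of $m$ jobs. The jobs of a block go to distinct machines, without idle time.

Some regular jobs are *hard* and must be on time. The other regular jobs have positive weights. The cost of a solution is
$$\Phi=c_0+\sum_{\text{selected fillers}}c_j+\sum_{\text{tardy regular jobs}}w_j,$$
where the integers $c_0$ and $c_j$ may be negative. The instance is *positive* if some solution has $\Phi\le0$. Put $K=1+|c_0|+\sum_j|c_j|$.

**Lemma 3.1.** *A free instance with $N'$ jobs of length at most $p'$ reduces to an instance of (B) on the same machines with $N\le2(N'+m)$ and $p\le p'+1$. All new weights are less than $2K$.*

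*Proof.* Give the hard jobs weight $K$, so that $\Phi\le0$ forces them to be on time. Let $r$ be the number of regular jobs, and let $n$ be the least multiple of $m$ with $n\ge N'$. Add $n-r$ fillers of length $p'+1$ with $c_j=0$. Give every filler due date $0$ and weight $K+c_j$. The threshold is $K(n-r)-c_0$.

A selection that omits a regular job contains at least $n-r+1$ fillers, so it exceeds the threshold. Any other selection costs $K(n-r)-c_0+\Phi$. The new fillers can complete any set of old ones, and they come last on their machines. Since $m$ divides $n$, the blocks of Section 2.1 are the consecutive groups of $m$ jobs. ∎

### 3.2. Offset programs

An *offset program* acts on a vector $o\in\mathbb Z^m$, initially zero. Write $o\preceq u$ if some permutation $\pi$ satisfies $o_{\pi(h)}\le u_h$ for all $h$. The program is a sequence of instructions of two kinds.

- BLOCK$(u,\delta)$ picks such a permutation and adds $\delta_h$ to $o_{\pi(h)}$ for every $h$. It fails if there is none.
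- CHOICE$(u^0,\dots,u^{M-1})$ leaves $o$ unchanged. It fails unless $o\preceq u^r$ for some $r$.

A program is *positive* if some run reaches the end without failing. It has *width* $\Delta\ge2$ if all entries of the vectors $u$, and all reachable offsets, lie in $[0,\Delta)$. The *span* of a BLOCK is $2\|\delta\|_\infty+1$, and that of a CHOICE is $3$. Let $D$ be the total span.

The main point of the next lemma is that three job lengths suffice for a CHOICE with any number of alternatives.

**Lemma 3.2.** *For every integer $H\ge\Delta$, an offset program is equivalent to a free instance with lengths in $[H,H+D)$. A BLOCK contributes $m$ hard jobs, and a CHOICE contributes $O(mM(H+D))$ jobs. The construction takes time polynomial in the number of jobs and the encoding length of the data.*

*Proof.* Split $[H,H+D)$ into consecutive intervals, one per instruction, whose sizes are the spans. Each instruction has a precomputed *clock* $T$, equal to $0$ for the first one. We say that a schedule is *synchronized* before an instruction if the selected jobs of the earlier instructions fill whole blocks and machine $i$ has load $T+o_i$, where $o$ results from a run of those instructions.

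*BLOCK.* Let $a$ be the midpoint of the interval. Create $m$ hard jobs, the $h$th of length $a+\delta_h$ and latest start $T+u_h$. Advance the clock by $a$. In a synchronized schedule these jobs fill one block, and their on-time assignments are exactly the admissible permutations.

*CHOICE.* Let the interval be $\{a,b,a+2\}$, where $b=a+1$. Create:

- $(M-1)bm$ fillers of length $a$, and $2Mam$ fillers of length $b$;
- for $r=0,\dots,M-1$, a group of $m$ regular *test jobs of rank $r$*, of length $b$ and with latest starts $T+rab+u^r_h$;
- $m$ hard jobs of length $a+2$ and latest start $T+2Mab+\Delta-1$.

Advance the clock by $2Mab+a+2$. Let $n_a$ and $n_b$ count the selected jobs of lengths $a$ and $b$, test jobs included. Let $\vartheta$ count the tardy test jobs. Define
$$\phi=b\vartheta-n_a,\qquad\psi=2Mabm-an_a-bn_b.$$
Assume that the schedule is synchronized before this instruction and that the hard jobs are on time. Write $n_a=rbm+\rho$ with $0\le\rho<bm$, so that $r\le M-1$. We prove three claims.

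*(a) We have $\phi\ge0$. If $\phi=0$, then $\rho=0$ and $o\preceq u^r$.*

Every machine first runs $rb$ fillers of length $a$, so no test job starts before $T+rab$. All test jobs of rank less than $r$ are therefore tardy. An on-time test job of rank $r$ starts before $T+rab+\Delta$. As all lengths are at least $\Delta$, it lies in the $(rb+1)$th block of the instruction. Fillers of length $a$ take $\min(\rho,m)$ positions of that block. Hence
$$\vartheta\ge rm+\min(\rho,m),\qquad\phi\ge b\min(\rho,m)-\rho.$$
The last expression is positive for $0<\rho<bm$ and zero for $\rho=0$. If $\phi=0$, then $\rho=0$ and $\vartheta=rm$. The jobs of rank $r$ then fill that block and are all on time, so $o\preceq u^r$.

*(b) If $\phi=0$, then $\psi\ge0$. If also $\psi=0$, the schedule is synchronized after the instruction.*

Here $\psi=b((2M-r)am-n_b)$. Suppose that $\psi<0$. Then the last hard job of the instruction follows $rb$ blocks of jobs of length $a$ and at least $(2M-r)a+1$ blocks of jobs of length at least $b$. It starts no earlier than $T+2Mab+b$ and is tardy, a contradiction. If $\psi=0$, each of the three lengths fills whole blocks, and every load grows by $2Mab+a+2$.

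*(c) If $o\preceq u^r$ for some $r$, then $\phi=\psi=0$ can be achieved with the hard jobs on time.*

Select fillers so that $n_a=rbm$ and $n_b=(2M-r)am$. Put the ranks $r,\dots,M-1$, in this order, in the first $M-r$ blocks of jobs of length $b$. Rank $r$ can be placed on time. For $j\ge1$, the jobs of rank $r+j$ start before $T+rab+jb+\Delta\le T+(r+j)ab$, so they are on time too. Thus $\vartheta=rm$. The hard jobs start at the times $T+2Mab+o_i$ and are on time.

*The cost.* List the quantities $\phi,\psi$ of the successive CHOICE instructions as $\chi_1,\dots,\chi_e$. Take an integer $\Omega$ larger than every possible $|\chi_t|$, and put $\Phi=\sum_t\Omega^{e-t}\chi_t$. This is a cost of the form required in Section 3.1, and its sign is that of the first nonzero $\chi_t$.

By induction with (a) and (b), the schedule stays synchronized as long as the $\chi_t$ vanish, and the first nonzero one is positive. So a solution with $\Phi\le0$ describes a successful run. Conversely, by (c), every successful run gives a solution with $\Phi=0$. ∎

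**Remark.** Without CHOICE instructions, all jobs are hard and their number is a multiple of $m$. We then obtain directly an instance of (F) with unit weights and threshold $0$.

### 3.3. Counter programs

A *counter program* acts on $x\in\mathbb Z^m$, initially zero. Let $e_1,\dots,e_m$ be the unit vectors and put $e_{m+1}=0$. There are again two kinds of instructions.

- MOVE$(i,\delta)$, with $\delta\in\mathbb Z$, either adds $\delta(e_i-e_{i+1})$ to $x$ or is skipped. It is a *leader move* if $i=m$.
- TEST$(v^0,\dots,v^{M-1})$ fails unless $x\le v^r$ for some $r$. Entries $+\infty$ are allowed. The test is *simple* if $M=1$.

The program has *range* $X\ge1$ if every move has $|\delta|\le X$ and every reachable vector has $\|x\|_\infty\le X$.

**Lemma 3.3.** *Consider a counter program with $\Lambda$ instructions and range $X$.*

*(i) If it has no leader move, it is equivalent to an offset program with at most $2\Lambda+1$ instructions, width $5X(m+1)$ and span $O((m+\Lambda)X)$. Only the tests that are not simple produce a CHOICE.*

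*(ii) Suppose that all tests are simple. Let $\Pi$ be an integer affine function of the 0–1 indicators of the leader moves, and let $\|\Pi\|$ be the sum of the absolute values of its coefficients, constant included. The existence of a successful run with $\Pi\le0$ reduces in polynomial time to an instance of (B) with*
$$N=O(m\Lambda),\qquad p=O(\Lambda(m+\Lambda)X),\qquad w=O(\Lambda^2(\|\Pi\|+1)).$$

*Proof.* (i) Begin with BLOCK$(0,(5Xh)_h)$ and name the machines so that $o_h=5Xh$. We maintain $o_h=5Xh+x_h$ between simulated instructions. Put $\bar u_h=5Xh+2X$. As long as every $o_h$ is within $2X$ of $5Xh$, we have $o_{h'}\le\bar u_h$ if and only if $h'\le h$. Hence, when $u\le\bar u$, only the identity can be admissible.

For a test, truncate the entries of each $v^r$ to $[-2X,X]$, which does not change the outcome. Then use a CHOICE with $u^r_h=5Xh+v^r_h$, or BLOCK$(u^0,0)$ if the test is simple.

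For MOVE$(i,\delta)$ with $i<m$, let $u$ equal $\bar u$ except that $u_i=\bar u_{i+1}$. Use
$$\text{BLOCK}(u,\delta e_{i+1}),\qquad\text{BLOCK}(\bar u,-\delta e_{i+1}).$$
The first instruction admits exactly the identity and the transposition of $i$ and $i+1$. It leaves every $o_h$ within $2X$ of $5Xh$, so the second admits exactly the identity. The net effect is $0$ or $\delta(e_i-e_{i+1})$.

(ii) Translate each leader move into two copies of BLOCK$(\bar u,0)$, and give the first copy span $2X+1$. Translate everything else as in (i). Build the jobs of Lemma 3.2 with $H=(2\Lambda+1)D+\Delta$.

In the first copy, replace the $m$th job, of length $a$, by two fillers of lengths $a$ and $a+\delta$. Selecting the second filler stands for taking the move. Suppose that exactly one filler is selected for each leader move. Then the other $m-1$ jobs of its block are forced onto machines $1,\dots,m-1$, and the filler goes to machine $m$, as required.

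To enforce such a selection we use the fact that, for nearly equal lengths, due dates bound the number of earlier jobs. Bringmann et al. (2026a) use the same device. Let $f_t$ be the number of fillers selected for the first $t$ leader moves. Let the second copy for the $t$th move be instruction number $\beta+1$. The latest starts of its jobs are less than $\beta(H+D)+\Delta\le(\beta+1)H$. If $f_t>t$, the last of these jobs has at least $\beta+1$ predecessors on its machine and is tardy. Hence $f_t\le t$ for all $t$.

Now put
$$\Phi=\Pi+(\|\Pi\|+1)\sum_t(t-f_t).$$
Then $\Phi\le0$ holds exactly when $f_t=t$ for all $t$ and $\Pi\le0$. Lemma 3.1 completes the proof. ∎

A move changes at most two counters. We now tie several moves together so as to add a whole vector $a\in\mathbb Z^m$ or nothing.

Put $\sigma_i(a)=a_1+\dots+a_i$. Let $\Gamma$ be the smallest interval of indices containing all $i$ with $\sigma_i(a)\ne0$. For an integer $Y\ge1$, the sequence ADD$(a)$ has three passes:

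1. MOVE$(i,3Y)$ for each $i\in\Gamma$; then test $x_i\le Y$ for all $i\in\Gamma$ but the smallest.
2. MOVE$(i,-6Y)$ for each $i\in\Gamma$; then the same test.
3. MOVE$(i,3Y+\sigma_i(a))$ for each $i\in\Gamma$; then test $x_i\le Y$ for $i=1,\dots,m$.

Let $z_i,z'_i,z''_i$ be the indicators of the three moves of index $i$. They are zero for $i\notin\Gamma$, including $i=0$. Put $\eta=z-2z'+z''$.

**Lemma 3.4.** *Suppose that $\|x\|_\infty+2\|a\|_1\le Y$ on entry. Then $\|x\|_\infty\le13Y$ throughout ADD$(a)$. Its successful runs with $\eta_m=0$ are the run that takes no move and the run that takes all moves, and the latter adds $a$. If $\sigma_m(a)=0$, there is no leader move and $\eta_m=0$ holds automatically.*

*Proof.* Let $\zeta_i\in[-2,2]$ be the part of $z_i-2z'_i+z''_i$ executed so far. At every moment,
$$|x_i-3Y(\zeta_i-\zeta_{i-1})|\le Y.\tag{1}$$
This gives the bound on $x$. It also shows that $x_i\le Y$ is equivalent to $\zeta_i\le\zeta_{i-1}$.

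The last test therefore says $0\ge\eta_1\ge\dots\ge\eta_m$. If $\eta_m=0$, then $\eta=0$, that is, $z=z'=z''$. The first two tests then say $z_i\le z_{i-1}$ and $-z_i\le-z_{i-1}$ whenever $i-1,i\in\Gamma$. So they hold exactly when $z$ is constant on $\Gamma$. Taking all moves adds $\sum_i\sigma_i(a)(e_i-e_{i+1})=a$. ∎

A *register* stores an integer $y$ in two adjacent counters as $(y,-y)$. Tests can bound registers from both sides. By Lemma 3.4, we can *offer* any vector to $k$ consecutive registers, meaning that it is added entirely or not at all. This takes $O(k)$ instructions and no leader move.

## 4. Complexity results

### 4.1. The follower's problem

XNLP is the class of problems with parameter $k$ that are solvable nondeterministically in $f(k)|I|^{O(1)}$ time and $f(k)\log|I|$ space, for a computable $f$. Bodlaender et al. (2021) showed that XNLP-hardness implies W[$t$]-hardness for all $t$. They also showed that the following problem, with unary data and parameter $k$, is XNLP-complete under parameterized logspace reductions.

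**Accepting NNCCM**

*Data:* $k$ counters, initially zero, a bound $R$, and a sequence of checks $(i,i',r,r')$ with $r,r'\in\{0,\dots,R\}$. Before each check, any counters may be increased, up to $R$. A check rejects if counter $i$ equals $r$ and counter $i'$ equals $r'$.

*Question:* Is there a run in which no check rejects?

**Theorem 4.1.** *With unary data and parameter $m$, problems (F) and (B) are XNLP-complete. Hardness holds for identical machines, unit weights and threshold $0$.*

*Proof.* Use registers $y_1,\dots,y_k,F,Q$, so that $m=2k+4$. Before the $t$th check, offer $R$ unit increments to each $y_i$ and test $y_i\le R$.

The check is passed if and only if at least one of the inequalities
$$y_i\le r-1,\qquad-y_i\le-r-1,\qquad y_{i'}\le r'-1,\qquad-y_{i'}\le-r'-1$$
holds. Put $Z=2R+1$. For each of the four, written as $\epsilon y\le\rho$ with $\epsilon=\pm1$, do the following:

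1. Offer $(\epsilon Z,1,1)$ to $(y,F,Q)$, and test $\epsilon y\le\rho+Z$.
2. Offer $(-\epsilon Z,-1,0)$ to $(y,F,Q)$, and test $F=0$.

The second test forces both offers or neither to be taken. Taking neither always succeeds, since $\epsilon y\le R\le\rho+Z$. Taking both succeeds exactly when $\epsilon y\le\rho$, and its only effect is to increase $Q$ by one. After the four inequalities, test $Q=t$. This can be achieved if and only if the check is passed.

The program has polynomial length and range, only simple tests, and no leader move. Lemmas 3.3(i) and 3.2, with $H=\Delta$, turn it into an instance of (F) with unit weights and threshold $0$. All numbers are polynomially bounded and are produced by running sums, so logarithmic space suffices.

For membership, guess $S_0,S_1,\dots$ in order. Store only the loads, the cost so far, and two consecutive prefixes, each given by its number of positions on every machine. Scan $G_g$ by nondecreasing due date. For each job, guess whether it is rejected, charged as tardy, or placed in the earliest free position of $S_g\setminus S_{g-1}$ on a guessed machine. In the last case, verify its due date. Verify also that exactly $|S_g\setminus S_{g-1}|$ jobs are not rejected; the charged ones take the remaining positions.

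No solution is lost, because on each machine the on-time jobs of a class can be moved to the front of that class in due date order. The procedure takes polynomial time and $O(m\log|I|)$ space. ∎

With few distinct lengths, a standard configuration model makes the follower's problem easy.

**Theorem 4.2.** *Problem (F) is fixed-parameter tractable in $g_{\max}+s$. In particular, for two speeds it is fixed-parameter tractable in $p$.*

*Proof.* Treat the empty positions of $E$ as having length $0$. Since $n=N$, the multiset of lengths in each block is fixed. If block $\mathcal B_b$ has $k_b$ distinct lengths, then $\sum_b(k_b-1)\le g_{\max}$. A machine of a given speed thus has at most $\prod_bk_b\le2^{g_{\max}}$ possible sequences of lengths.

For each speed and sequence, introduce an integer variable counting the machines that use them. Linear equations fix the number of machines of each speed and the number of positions of each length in each block. A speed, a sequence and a position determine a length and a completion time.

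For fixed values of the integer variables, assigning the jobs to these positions is a transportation problem. It has an integral optimum, so it can be written with continuous variables. We obtain a mixed integer program with at most $s2^{g_{\max}}$ integer variables. Such programs are fixed-parameter tractable in the number of integer variables (Lenstra, 1983). ∎

### 4.2. The bilevel problem

#### 4.2.1. A fixed number of machines

We reduce from the following NP-complete problem (Karp, 1972).

**Subset Sum**

*Data:* A target $A$ and $\nu$ positive integers, each at most $A$.

*Question:* Does some subset of the integers sum to $A$?

**Theorem 4.3.** *Fix $m\ge1$ and a rational $\alpha\in[0,1]$ with $\gamma=m-1+\alpha>0$. From a Subset Sum instance one can compute, in polynomial time, at most $\nu^{m-1}$ instances of (B) on $m$ identical machines with*
$$N=O(\nu),\qquad p=O\big(\nu^{O(1)}A^{1/\gamma}\big),\qquad w\le p^\alpha,$$
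*such that the Subset Sum instance is positive if and only if one of them is.*

*Proof.* We first cut the numbers into digits and enumerate the carries. This step is known; see Abboud et al. (2014), and Bringmann et al. (2026a) for the equivalence with Vector Subset Sum.

Let $R=\lceil(A+1)^{1/\gamma}\rceil$. Write each item as $\sum_{i=1}^mv_iR^{i-1}$, with $0\le v_i<R$ for $i<m$ and $0\le v_m<R^\alpha$. The digit vectors of a solution add up to some $y\ge0$ with $\sum_iy_iR^{i-1}=A$ and $y_i<\nu R$ for $i<m$. Each $y_i$ with $i<m$ is determined modulo $R$ by the previous ones, and $y_m<R^\alpha$ is then determined. So there are at most $\nu^{m-1}$ candidates $y$. We build one instance for each.

In $y$ and in each digit vector, subtract the first $m-1$ coordinates from the last one. This map is linear and injective. We obtain vectors $a^1,\dots,a^\nu$ of norm $O(R)$ and a new target $y$, all with coordinate sum $\sigma_m$ in $[0,R^\alpha)$. It remains to decide whether some of the $a^j$ add up to $y$.

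Take $Y=1+2\sum_j\|a^j\|_1$ and the program
$$\text{ADD}(a^1),\ \dots,\ \text{ADD}(a^\nu),\ \text{TEST}(y).$$
Inequality (1) holds throughout the program if $\zeta$ accumulates over all the ADD sequences. Hence the range is $O(\nu Y)$. Moreover, the last test of ADD$(a^j)$ implies that $h_j=\eta^1_m+\dots+\eta^j_m$ is at most $0$. Put
$$\Pi=\sigma_m(y)-\sum_jz^j_m\sigma_m(a^j)-\Big(1+\sum_j\sigma_m(a^j)\Big)\sum_jh_j.$$

In a successful run with $\Pi\le0$, all $h_j$ vanish, and so do all $\eta^j_m$. Lemma 3.4 then applies to each ADD in turn. The final vector $x$ is therefore a sum of some of the $a^j$, and $\Pi=\sigma_m(y)-\sigma_m(x)$. Together, $x\le y$ and $\Pi\le0$ give $x=y$. Conversely, a subset with sum $y$ gives a successful run with $\Pi=0$.

If $\alpha=0$, all coordinate sums vanish, there is no leader move, and $\Pi=0$. Lemmas 3.3(i) and 3.2 then give the required instance with unit weights.

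If $\alpha>0$, Lemma 3.3(ii) gives $N=O(\nu)$, $p=O(\nu^4R)$ and $w=O(\nu^5R^\alpha)$. Multiply all lengths and due dates by the least positive integer that makes $w\le p^\alpha$. This increases $p$ by at most $w^{1/\alpha}=O(\nu^{5/\alpha}R)$. ∎

**Corollary 4.3.1.** *The single machine problem $1|OPT\text{-}n|\sum C_j^F,\sum w_jU_j^L$ is NP-hard in the ordinary sense. It is polynomial if the lengths or the weights are polynomially bounded.*

*Proof.* Apply Theorem 4.3 with $m=\alpha=1$, and Theorem 2.2. ∎

**Corollary 4.3.2.** *For $m,\alpha,\gamma$ as in Theorem 4.3, the instances of (B) with $w\le p^\alpha$ are solvable in $N^{O(1)}p^\gamma$ time. If they are solvable in $N^{O(1)}p^{\gamma-\varepsilon}$ time for some $0<\varepsilon<\gamma$, then Subset Sum is solvable in $\nu^{O(1)}A^{1-\varepsilon/\gamma}$ time.*

*Proof.* The first claim follows from Theorem 2.2, and the second from Theorem 4.3. ∎

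#### 4.2.2. Short jobs

We use the following intermediate problem.

**Vector Sum**

*Data:* Nonempty sets $\mathcal A_1,\dots,\mathcal A_q\subseteq\{0,\dots,R\}^k$ of at most $M$ vectors each, where $R\ge1$, and a target $y\in\{0,\dots,qR\}^k$.

*Question:* Are there $a^g\in\mathcal A_g$ with $a^1+\dots+a^q=y$?

A number can be stored either as a count of machines or as a load. The two options give the two parts of the next lemma.

**Lemma 4.4.** *Vector Sum reduces, in time polynomial in $kqRM$, to (B) on identical machines, with either of the following guarantees:*

*(i) $p=O(k+q)$ and $m=2kqR$;*

*(ii) $m=4k$ and $p=O(kq^2R^2)$.*

*Proof.* (i) Replace each vector $a$ by $(a,R\mathbf1-a)$, and $y$ by $(y,qR\mathbf1-y)$. Every vector now has coordinate sum $kR$, and the target has coordinate sum $qkR$. Number the coordinates $i=0,\dots,2k-1$ and put $\mu=qR$.

We describe an offset program of width $\Delta=8k+3$ on $m=2k\mu$ machines. A first BLOCK gives offset $4i$ to $\mu$ machines for each $i$. These machines form *team $i$*. Let SHIFT$(\delta)$ be the BLOCK, with all bounds equal to $\Delta-1$, that adds $\delta$ to any $kR$ offsets and $0$ to the others. We use only $\delta\in\{2,3\}$.

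For $v\in\{0,\dots,\mu\}^{2k}$, let $u(v)$ have $v_i$ entries $4i+3$ and $\mu-v_i$ entries $4i$, for each $i$. We claim that $o\preceq u(v)$ if and only if no machine has been shifted twice and, for each $i$, at most $v_i$ machines of team $i$ have been shifted.

Sufficiency is clear. For necessity, note that $o\preceq u$ allows no more offsets than entries of $u$ at or above any threshold. The teams above $i$ already account for all entries that are at least $4i+4$. So no machine of team $i$ reaches $4i+4$, and none has been shifted twice. The threshold $4i+1$ then gives the bound $v_i$.

For $g=1,\dots,q$, round $g$ consists of
$$\text{SHIFT}(2),\quad\text{CHOICE}\big(u((g-1)R\mathbf1+a):a\in\mathcal A_g\big),\quad\text{SHIFT}(3),\quad\text{BLOCK}(u(gR\mathbf1),0).$$
In a successful run, every SHIFT acts on $kR$ new machines. At each comparison with a vector $u(v)$, the total number of shifted machines thus equals $\sum_iv_i$, and all the bounds $v_i$ are attained. Hence round $g$ picks some $a^g\in\mathcal A_g$, shifts $a^g_i$ machines of team $i$ by $2$, and shifts $R-a^g_i$ of them by $3$. Every choice of $a^g$ is possible.

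After round $q$, team $i$ has $\sum_ga^g_i$ machines at offset $4i+2$, and the others are at $4i+3$. End with BLOCK$(u,0)$, where $u$ has $y_i$ entries $4i+2$ and $\mu-y_i$ entries $4i+3$, for each $i$. By the thresholds $4i+3$, this succeeds exactly when $\sum_ga^g\ge y$. Both sides have the same coordinate sum, so this means equality.

No reachable offset exceeds $8k+2$, and the span is $O(k+q)$. Apply Lemma 3.2 with $H=\Delta$, and then Lemma 3.1.

(ii) Use registers $F_1,Q_1,\dots,F_k,Q_k$ in this order. In round $g$, offer $(1,1)$ to each pair $(F_i,Q_i)$ a total of $R$ times, and test $F\in\mathcal A_g$. This is one TEST with at most $M$ alternatives. Then offer $-1$ to each $F_i$ a total of $R$ times, and test $F=0$. The round adds to $Q$ an arbitrary vector of $\mathcal A_g$. After the last round, test $Q=y$.

The program has $O(kqR)$ instructions, range $O(qR)$ and no leader move. Apply Lemmas 3.3(i), 3.2 with $H=\Delta$, and 3.1. ∎

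**Theorem 4.5.** *Problem (B) is W[1]-hard with parameter $p$, even on identical machines.*

*Proof.* Multicolored Clique asks whether a graph whose vertices have $\ell$ colors contains a clique with one vertex of each color. It is W[1]-hard in $\ell$ (Fellows et al., 2009). We encode it by vectors in the usual way (compare Abboud et al., 2014).

Number the vertices $1,\dots,R$, and use one coordinate for each ordered pair of distinct colors. There is one set for each color and one for each unordered pair of colors.

- A vertex $v$ of color $i$ contributes to the set of $i$ the vector with entry $v$ in all coordinates $(i,j)$.
- An edge $vv'$ with colors $i\ne j$ contributes to the set of $\{i,j\}$ the vector with $R-v$ in coordinate $(i,j)$ and $R-v'$ in coordinate $(j,i)$.

All other entries are zero. If a set is empty, there is no clique. Otherwise, the target $R\mathbf1$ is reached exactly when the chosen edges join the chosen vertices. Lemma 4.4(i) gives $p=O(\ell^2)$. ∎

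**Remark.** By Theorem 4.2, this hardness is caused by the leader's selection. The weights produced by Lemma 3.2 are large and are encoded in binary.

#### 4.2.3. Joint dependence on $m$ and $p$

For a Subset Sum instance, let $L$ be the number of items plus the number of bits of the target.

**Theorem 4.6.** *Subset Sum is solvable in $O(2^{\varepsilon L})$ time for every $\varepsilon>0$ if either of the following holds for (B) on identical machines.*

*(i) It is solvable in $f(p)|I|^{o(p)}$ time, or in $f(m)(|I|+p)^{o(m)}$ time, for some function $f$.*

*(ii) There are integer functions $\bar m(t),\bar p(t)\to\infty$, computable in time polynomial in $t$, with*
$$\log\binom{\bar m(t)+\bar p(t)}{\bar m(t)}=\Theta(t),$$
*such that, given $t$, the instances with $m\le\bar m(t)$ and $p\le\bar p(t)$ are solvable in $|I|^{O(1)}2^{o(t)}$ time.*

*Proof.* Given $q\ge1$ and $1\le k\le L$, we reduce Subset Sum to Vector Sum in dimension $k$, using digits in base $R_0=2^{\lceil L/k\rceil}$.

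Split the items into $q$ groups of size at most $\lceil L/q\rceil$. Each group yields the set of digit vectors of its subset sums that are at most $A$. Next, take $q$ copies of the *carry vector* $e_{i+1}-R_0e_i$ for each $i<k$. Split them into at most $\lceil kq^2/L\rceil$ groups of size at most $\lceil L/q\rceil$. Each such group yields the set of its subset sums. The target is the digit vector of $A$.

A carry vector represents the number $0$, and every carry in a sum of $q$ numbers is less than $q$. The two instances are therefore equivalent. To remove negative entries, translate each carry set by $qR_0\mathbf1$ and adjust the target. The resulting instance has
$$q'\le q+\lceil kq^2/L\rceil\ \text{ sets},\qquad R=2qR_0,\qquad M\le2^{\lceil L/q\rceil}.$$

(i) Let $k=q$ be a constant and let $L\ge q^3$, so that $q'\le q+1$. Lemma 4.4 gives $p=O(q)$ or $m=O(q)$, as we choose. In both cases $|I|+p\le q^{O(1)}2^{O(L/q)}$, with absolute constants. For $q$ large enough, the reduction and the assumed algorithm take $O(2^{\varepsilon L})$ time.

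(ii) Fix $q$, so that $q'\le q+q^2$. By Lemma 4.4 there is an integer $\beta\ge3$, depending only on $q$, with the following property. For every $k\le L$, we can make whichever of $m$ and $p$ we choose at most $\beta k$, and the other at most $\beta k2^{\beta L/k}$.

Put $\beta'=\beta2^\beta$. Choose $t=\Theta(L)$ so that the binomial coefficient in (ii) is at least $2^{2\beta\beta'L}$. Let $\lambda\le\lambda'$ be the two values $\bar m(t)$ and $\bar p(t)$, and put
$$k=\min\big(L,\lfloor\lambda/\beta'\rfloor\big).$$
Then $k\to\infty$ with $L$, and $\beta k\le\lambda$. We check that $\beta k2^{\beta L/k}\le\lambda'$. If $k=L$, the left side equals $\beta'k\le\lambda$. Otherwise $\beta'k\le\lambda\le2\beta'k$, and the estimate $\binom{\lambda+\lambda'}{\lambda}\le(2\mathrm e\lambda'/\lambda)^\lambda$ gives
$$\lambda'\ge\frac{\lambda}{2\mathrm e}\,2^{2\beta\beta'L/\lambda}\ge\frac{\beta'k}{2\mathrm e}\,2^{\beta L/k}\ge\beta k\,2^{\beta L/k}.$$

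One of the two constructions therefore satisfies $m\le\bar m(t)$ and $p\le\bar p(t)$. Since $k\to\infty$, we have $R=2^{o(L)}$. The total running time is $2^{O(L/q)+o(L)}$, where the constant in $O(L/q)$ does not depend on $q$. Taking $q$ large enough proves the claim. ∎

## 5. Conclusion

The complexity of the two-speed bilevel problem is governed by $\binom{m+p}{m}$, the number of multisets of $m$ loads in a window of width $p$. A constant power of this quantity suffices, and a vanishing power would give a subexponential algorithm for Subset Sum. For fixed $m$, the exponent of $p$ is $m$ in general and $m-1$ for unit weights, and it can be lowered only together with the pseudo-polynomial exponent of Subset Sum. The leader's selection is a source of hardness in itself: it makes the single machine problem NP-hard, and it makes the problem W[1]-hard in $p$.

We leave open whether the bilevel problem with unit weights is fixed-parameter tractable in $p$. We have not implemented the dynamic program, and its practical value on instances with short jobs remains to be assessed.
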